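# Universality of Linear Recurrences Followed by an MLP: A Short Proof by Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models alternate diagonal linear RNNs with position-wise MLPs. Orvieto et al. (2024) showed that one such block approximates any regular causal map on a bounded set $\mathcal V$ of length-$L$ sequences, with RNN width $\dim\mathcal V$ and MLP width $O(L/\epsilon^2)$. The difficulty is that a single MLP must compute a different function at each timestamp. Their proof interpolates these functions in time and estimates the Fourier transform of the interpolant. We give a shorter proof: approximate each timestamp separately and add up the networks. A large encoder bias saturates the neurons that belong to other timestamps, and $2L$ further neurons cancel the constants left behind. Apart from Barron's theorem for feedforward networks, on which both proofs rest, the argument uses only linear algebra and the two limits of a sigmoid. It applies to almost every real or complex diagonal RNN, and the resulting width does not depend on the conditioning of the recurrence.

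## 1 Introduction

Architectures such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) mix tokens through a linear recurrence and leave all non-linear computation to a network applied at each position. Orvieto et al. (2024) proved that this design is universal with one recurrent layer and one hidden MLP layer, and they bounded both widths. This paper gives a simpler proof of their theorem.

**Results on expressivity.** Linear systems with non-linear readouts are known to approximate time-invariant filters (Boyd & Chua, 1985; Gonon & Ortega, 2020). Wang & Xue (2023) prove universality for multi-layer state-space models. Jiao et al. (2024) transfer approximation rates from feedforward networks to deep ReLU RNNs, and Hong et al. (2026) do so for transformers. These results do not give the widths above for a shallow readout and a time-dependent target. The only proof we know in that setting is the original one. It inverts a Vandermonde matrix, adds a counter to the state, and tracks Barron constants under linear maps. It then joins the $L$ targets with a bump function of Tlas (2022) and bounds the Barron constant of the result.

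**Contributions.** We join the approximating *networks* instead of the target *functions*. There is then no Barron constant to compute.

1. In §3.1, a dimension count shows that almost every diagonal RNN of width $N\ge\dim\mathcal V$ stores all prefixes without loss. The same argument covers vector tokens and compressible inputs.
2. In §3.2, we merge $L$ shallow networks into one at a cost of $2L$ extra neurons, and deduce the theorem.
3. In §4, we compare the two proofs and the widths they give.

The split into a lossless encoder and a non-linear readout is due to Orvieto et al. (2024), as is the use of a constant input to mark time. Two other ingredients are familiar. Moving different positions to disjoint regions is standard for transformers (Yun et al., 2020; Hong et al., 2026), and switching neurons off with large biases is a common device (e.g. Williams et al., 2024). Our observation is that a diagonal recurrence produces such translations by itself, and that they let widths add within a single hidden layer.

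## 2 Preliminaries

Inputs are sequences $\bar v=(v_1,\dots,v_L)$ in a set $\mathcal V\subset\mathbb R^{M\times L}$, and $v_{1:k}=(v_1,\dots,v_k)$. The dimension of a set means that of its linear span. We write $P=\dim\mathcal V$ and assume $P\ge1$.

**Definition 1 (Causal map).** A causal sequence-to-sequence map is a family $T=(T_k)_{k=1}^L$ of continuous functions $T_k:\mathbb R^{M\times k}\to\mathbb R^S$. It acts by $T(\bar v)=(T_k(v_{1:k}))_{k=1}^L$.

On output sequences we use $\|\bar y\|=\max_k\|y_k\|_1$, which is the error controlled in the original proof.

**Diagonal linear RNNs.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The model $\hat T=g\circ R\circ e$ computes

$$x_0=0,\qquad x_k=\Lambda x_{k-1}+B\,e(v_k),\qquad \hat y_k=g(x_k).$$

The encoder $e:\mathbb R^M\to\mathbb R^{M+1}$ is affine. The RNN $R$ of width $N$ is given by $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ and $B\in\mathbb K^{N\times(M+1)}$, with $\lambda_i\in\mathbb K$. We regard $\mathbb K^N$ as a real Euclidean space, so $g$ reads real and imaginary parts. "Almost every" refers to Lebesgue measure on the parameters.

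**MLPs and Barron functions.** Fix a sigmoidal function $\sigma$, that is, a bounded measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$. An MLP of width $D$ is a map

$$x\mapsto c_0+\sum_{i=1}^D c_i\,\sigma(\langle a_i,x\rangle+b_i),$$

where the $c_i$ lie in the output space. We call the $a_i$ its *weight vectors*. Precomposing an MLP with an affine map preserves its width, and adding MLPs adds their widths. ReLU networks are covered at twice the width by taking $\sigma(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$.

**Definition 2 (Barron function).** A function $f:\mathbb R^n\to\mathbb R$ is Barron if $f(x)=\int e^{i\langle\omega,x\rangle}\mathcal F(\omega)\,d\omega$ with $\mathcal F$ integrable and $C_f=\int\|\omega\|_2|\mathcal F(\omega)|\,d\omega<\infty$.

**Theorem 1 (Barron's theorem, uniform version).** *Let $f$ be Barron with $C_f\le C$. Let $K$ be a subset of $\{\|x\|_2\le r\}$ of dimension at most $P$. For every $\epsilon>0$, some MLP of width at most $\gamma\,r^2C^2\epsilon^{-2}$ is within $\epsilon$ of $f$ on $K$. One may take*

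- *$\gamma=2$ for all $\epsilon\le\epsilon_0\,rC$, where $\epsilon_0>0$ depends only on $\sigma$ and $P$;*
- *$\gamma=\kappa P$ for all $\epsilon$, where $\kappa$ depends only on $\sigma$.*

Orvieto et al. (2024) quote this theorem with $\gamma=2$ for all $\epsilon$. The dimension-free estimate in Barron (1993) is an $L^2$ estimate, however, so we verify the uniform version in Appendix A. Our proof uses Theorem 1 once and works with any valid $\gamma$. A reader who accepts it as a classical result can skip the appendix.

## 3 Universality Result

As in the original theorem, every output coordinate of every $T_k$ is assumed to be Barron. Let $C$ bound their Barron constants.

**Theorem 2 (Universality).** *Let $\mathcal V$ lie in the Euclidean ball of radius $r$ about the origin, let $\epsilon>0$, and let*

$$N\ge\dim\mathcal V,\qquad D\ge L\left(2+\frac{4\gamma S^3r^2C^2}{\epsilon^2}\right).$$

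*For almost every real, and almost every complex, diagonal RNN $R$ of width $N$, there are an encoder $e$ and an MLP $g$ of width $D$ such that*

$$\sup_{\bar v\in\mathcal V}\|\hat T(\bar v)-T(\bar v)\|\le\epsilon .$$

**Remark 1.** This is the $O(L/\epsilon^2)$ bound of Orvieto et al. (2024, Theorem 2), with the constant written out. Some RNNs must be excluded, since $\Lambda=0$ forgets the past. The exceptions form a null set, so the eigenvalues can be taken in $(0,1)$ or in any open ring inside the unit disk.

We use the encoder $e(v)=(v,\tau)$, where the bias $\tau>0$ will be large. Write $B=[B_0\ \ \beta]$, with $\beta$ the last column. Unrolling the recurrence gives

$$x_k=W_kv_{1:k}+\tau s_k,\qquad W_kv_{1:k}=\sum_{j=1}^k\Lambda^{k-j}B_0v_j,\qquad s_k=\sum_{j=0}^{k-1}\Lambda^j\beta. \tag{1}$$

The proof has one step for each term of $x_k$.

- Step 1 (§3.1): the term $W_kv_{1:k}$ determines the prefix.
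- Step 2 (§3.2): the term $\tau s_k$ selects the neurons that respond to it.

### 3.1 Generic linear RNNs lose no information

Let $E_k$ be the span of $\{v_{1:k}:\bar v\in\mathcal V\}$. It is a linear image of the span of $\mathcal V$, so $\dim E_k\le P$.

**Lemma 1 (Lossless encoding).** *If $N\ge P$, then for almost every $(\Lambda,B_0)$ each $W_k$ is injective on $E_k$.*

*Proof.* It suffices to treat one $k$. If $w_i$ is the $i$-th row of $B_0$, the $i$-th coordinate of $W_kz$ is $p_z(\lambda_i,w_i)$, where

$$p_z(\lambda,w)=\sum_{j=1}^k\lambda^{k-j}\,w z_j .$$

The entries of $z$ are the coefficients of distinct monomials in $(\lambda,w)$. Hence, for $z\neq0$, the polynomial $p_z$ vanishes only on a null set.

Choose the pairs $(\lambda_i,w_i)$ one at a time. Let $Z_i$ be the subspace of $E_k$ on which the first $i$ coordinates of $W_k$ vanish, with $Z_0=E_k$. If $Z_{i-1}$ contains some $z\ne0$, then $z\notin Z_i$ for almost every $(\lambda_i,w_i)$. So the dimension drops at every step until it reaches zero, and $Z_N=\{0\}$. $\square$

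### 3.2 One MLP can serve all timestamps

**Main idea.** Suppose that the state contained a counter $t$, and that an MLP $h_j$ gave the right output at time $j$. Add $\tau(t-j)$ to the argument of every neuron of $h_j$. At time $j$ nothing changes. At any other time all these neurons saturate, so $h_j$ is almost constant. The sum of the $h_j$ is then correct up to one constant per timestamp. The shifts $\tau s_k$ have the same effect without a counter.

Say that a vector $a$ *separates* $s_1,\dots,s_L$ if the numbers $\langle a,s_k\rangle$ are distinct.

**Lemma 2 (Merging MLPs).** *Let $h_1,\dots,h_L:\mathbb R^n\to\mathbb R^S$ be MLPs of widths $D_1,\dots,D_L$. Let $s_1,\dots,s_L\in\mathbb R^n$ be distinct points, separated by every non-zero weight vector of these MLPs. Then there are MLPs $g_\tau$ of width $2L+\sum_kD_k$ such that, for each $k$,*

$$g_\tau(z+\tau s_k)\to h_k(z)\qquad(\tau\to\infty),$$

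*uniformly for $z$ in bounded sets.*

*Proof.* All limits below are uniform for $z$ in a bounded set. Let $j\ne k$, and evaluate $h_j$ at $z+\tau(s_k-s_j)$. A neuron with weight vector $a\neq0$ has argument $\tau\langle a,s_k-s_j\rangle+O(1)$. It tends to $0$ or $1$ according to the sign of $\langle a,s_k-s_j\rangle$. A neuron with $a=0$ is constant. Hence there are vectors $d_k\in\mathbb R^S$, independent of $z$, with

$$\sum_{j\ne k}h_j\big(z+\tau(s_k-s_j)\big)\to d_k .$$

Since the $s_k$ are distinct, some vector $a_0$ separates them. Put

$$\chi_\tau(x)=\sigma\big(\langle a_0,x\rangle+\sqrt\tau\big)-\sigma\big(\langle a_0,x\rangle-\sqrt\tau\big).$$

Then $\chi_\tau(z)\to1$, while $\chi_\tau(z+\tau(s_k-s_j))\to0$ for $j\neq k$. The MLP

$$g_\tau(x)=\sum_{j=1}^L\Big(h_j(x-\tau s_j)-d_j\,\chi_\tau(x-\tau s_j)\Big)$$

has the stated width, and $g_\tau(z+\tau s_k)\to h_k(z)+d_k-d_k=h_k(z)$. $\square$

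***Proof of Theorem 2.***

*One timestamp.* Apply Theorem 1 with accuracy $\epsilon/(2S)$ to each of the $S$ coordinates of $T_k$. This gives an MLP $q_k$ of width at most $4\gamma S^3r^2C^2\epsilon^{-2}$ with

$$\|q_k(v_{1:k})-T_k(v_{1:k})\|_1\le\epsilon/2\qquad(\bar v\in\mathcal V). \tag{2}$$

Take $(\Lambda,B_0)$ as in Lemma 1, and let $\Omega_k$ be the pseudoinverse of the injective real-linear map $W_k|_{E_k}$. Then $h_k=q_k\circ\Omega_k$ is an MLP of the same width as $q_k$, and $h_k(W_kv_{1:k})=q_k(v_{1:k})$. The $h_k$ do not depend on $\beta$ or $\tau$.

*All timestamps.* For $j<k$ we have

$$s_k-s_j=(\Lambda^j+\dots+\Lambda^{k-1})\beta .$$

These diagonal matrices are all invertible provided each $\lambda_i$ avoids a finite set. In that case, for each $a\ne0$, the equation $\langle a,s_k-s_j\rangle=0$ confines $\beta$ to a real hyperplane. There are finitely many weight vectors, so almost every $\beta$ meets the hypothesis of Lemma 2. Our conditions on $(\Lambda,B_0,\beta)$ are Borel, so by Fubini they hold for almost every $R$.

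By (1) and Lemma 2, uniformly on the bounded set $\mathcal V$,

$$g_\tau(x_k)=g_\tau(W_kv_{1:k}+\tau s_k)\to h_k(W_kv_{1:k})=q_k(v_{1:k}).$$

Choose $\tau$ so that the $\ell^1$ difference is at most $\epsilon/2$ for every $k$, and set $g=g_\tau$. By (2), the total error is at most $\epsilon$. The width of $g$ is at most $D$, and we pad it with unused neurons. $\square$

## 4 Discussion

**What the proof removes.** Both proofs use Barron's theorem. Their remaining steps compare as follows.

| Task | Orvieto et al. (2024) | This paper |
|---|---|---|
| Store the prefix | Vandermonde inverse, a block construction for $M>1$, and a full-rank assumption for compressible inputs | Lemma 1 |
| Mark time | An extra state coordinate | The shift in (1) |
| Read the state | Barron constant under a linear change of variables | Absorb $\Omega_k$ into the weights |
| Combine timestamps | Bump interpolation and a Fourier estimate | Lemma 2 |

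**Dependence on $L$.** The interpolation argument bounds a Barron constant by a sum of $L$ terms. It also works on a ball of radius at least $L$, because the counter reaches $L$. Theorem 1 squares both quantities. Followed literally, with the per-timestamp constants held fixed, that argument gives no better than order $\gamma L^4/\epsilon^2$. Adding networks gives order $\gamma L/\epsilon^2$ directly. Our bound grows more slowly in $L$ even if we use $\gamma=\kappa P\le\kappa ML$ and allow $\gamma=2$ in the original.

**Prescribed eigenvalues.** Lemma 2 also covers the specific RNNs of the original proof. These consist of a lossless recurrence, for instance one with roots of unity as eigenvalues, together with a counter. The state is then $(k,W_kv_{1:k})$. Give every neuron of $h_k$ weight $1$ on the counter. This leaves $h_k$ unchanged at counter value $0$, and every weight vector now separates the points $s_k=(k,0)$. The required readout is $(t,z)\mapsto g_\tau(\tau t,z)$.

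**Conditioning.** The original width bound grows with $\|\Omega_k\|_2^2$. Ours does not involve $\Omega_k$, which affects only the size of the parameters. In exact arithmetic, real and complex recurrences therefore admit the same MLP width bound. This is consistent with the numerical advantage of complex eigenvalues reported by Orvieto et al. (2024), since large weights amplify rounding errors.

## 5 Conclusion

A diagonal linear RNN of width $\dim\mathcal V$, followed by one MLP, can imitate any $L$ shallow networks acting on the $L$ prefixes. The cost is their total width plus $2L$. Finite-width universality then follows from the feedforward theorem, and any other uniform approximation bound for shallow sigmoidal networks transfers in the same way.

**Future work.** Like the original theorem, ours does not bound the size of the parameters. A finite-precision version would need estimates for $\Omega_k$ and $\tau$.

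# Appendix

## A Approximation theory for MLPs

This appendix verifies the constants in Theorem 1. The method is that of Barron (1992): write $f$ as a mixture of step functions and sample from the mixture. Caragea et al. (2020) point out a gap in Barron's passage from steps to general sigmoids, and reprove the ReLU case. We handle that passage with a slab estimate.

Let $\mu$ be a probability measure on $\mathbb R^d$, with $d\ge2$, and let $0<\delta<1$. A finite set $A$ is a *$\delta$-approximation* of $\mu$ if

$$\left|\mu(J)-\frac{|A\cap J|}{|A|}\right|\le\delta$$

for every open or closed half-space $J$. We use two published facts.

1. Every atomless $\mu$ has a $\delta$-approximation of size at most $c\,d\,\delta^{-2}$, where $c$ is an absolute constant. This is the VC uniform law of large numbers (Vershynin, 2018, §8.3) applied to half-spaces.
2. The uniform measure on any finite subset of $\mathbb R^d$ has a $\delta$-approximation of size $O_d\big(\delta^{-2d/(d+1)}\,\mathrm{polylog}(2/\delta)\big)$ (Matoušek et al., 1993).

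Let $m_d(\delta)$ be the least size bound that suffices for all atomless $\mu$. The first fact gives $m_d(\delta)\le c\,d\,\delta^{-2}$. Applying the two facts in succession, each with $\delta/2$, gives $m_d(\delta)=o(\delta^{-2})$ as $\delta\to0$ with $d$ fixed.

***Proof of Theorem 1.*** We have $|f(x)-f(0)|\le rC$ on $K$, so a constant suffices if $\epsilon\ge rC$. Assume $\epsilon<rC$, and put

$$\delta=\frac{\epsilon}{2rC\,(5+3\|\sigma\|_\infty)} .$$

*Mixture of steps.* Identify the span of $K$ isometrically with a subspace of $\mathbb R^P$. For $\omega\ne0$, let $u_\omega$ be the orthogonal projection of $\omega/\|\omega\|_2$ onto this span. Write $\mathcal F=|\mathcal F|e^{i\theta}$. For $x\in K$ we have $|\langle u_\omega,x\rangle|\le r$, so the fundamental theorem of calculus gives

$$
\begin{aligned}
f(x)&=\int\cos\big(\|\omega\|_2\langle u_\omega,x\rangle+\theta(\omega)\big)\,|\mathcal F(\omega)|\,d\omega\\
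&=c_0-\int\!\!\int_{-r}^{r}\mathbf 1\{t<\langle u_\omega,x\rangle\}\,\|\omega\|_2\sin\big(\|\omega\|_2t+\theta(\omega)\big)\,|\mathcal F(\omega)|\,dt\,d\omega ,
\end{aligned}
$$

where $c_0$ does not depend on $x$. Split the density into its positive and negative parts, and push each forward by $(\omega,t)\mapsto(u_\omega,t)$. This yields

$$f(x)=c_0+\alpha_+\mu_+(J_x)-\alpha_-\mu_-(J_x),\qquad J_x=\{(u,t):t<\langle u,x\rangle\}.$$

Here $\alpha_\pm\ge0$, $\alpha_++\alpha_-\le2rC$, and the $\mu_\pm$ are probability measures on $\mathbb R^{P+1}$. They are atomless because $t$ has a density. A term with $\alpha_\pm=0$ is omitted.

*Sampling.* Fix one sign and drop it from the notation. Let $(u_i,t_i)_{i=1}^m$ be a $\delta$-approximation of $\mu$ with $m\le m_{P+1}(\delta)$. For every $x\in K$, the slab $\{(u,t):|\langle u,x\rangle-t|\le\eta\}$ has $\mu$-measure at most $2\eta C/\alpha$. Choose $\eta>0$ so that this is at most $\delta$. A slab is the difference of two nested half-spaces, so it contains at most $3\delta m$ of the points.

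*From steps to sigmoids.* Choose $\rho$ so large that $|\sigma(\rho s)-\mathbf 1\{s>0\}|\le\delta$ whenever $|s|>\eta$. Then, for all $x\in K$,

$$\left|\mu(J_x)-\frac1m\sum_{i=1}^m\sigma\big(\rho(\langle u_i,x\rangle-t_i)\big)\right|\le\delta+\delta+3\delta\,(1+\|\sigma\|_\infty).$$

The three terms come from sampling, from the points outside the slab, and from the points inside it.

Combining the two signs gives an MLP of width at most $2m_{P+1}(\delta)$, with error at most $2rC(5+3\|\sigma\|_\infty)\delta=\epsilon$. The bound $m_{P+1}(\delta)\le c(P+1)\delta^{-2}$ gives $\gamma=\kappa P$. The bound $m_{P+1}(\delta)=o(\delta^{-2})$ gives $\gamma=2$ once $\epsilon/(rC)$ is small enough in terms of $P$ and $\sigma$. $\square$
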